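# The Residual Aspect Ratio: How Much De-flooring Can Improve Principal Component Regression under Gaussian Design

Claude

*Autonomous unpublished manuscript*

## Abstract

De-floored principal component regression (dPCR) lowers the denominators of the $r$ components retained by principal component regression (PCR). Zhao (2026a) showed that, with $n$ observations of $p\gg n$ Gaussian covariates, this can reduce prediction risk by a factor of order $p/n$. We bound this factor over all covariance matrices, signals and noise levels. We allow a separate correction for each component, chosen as any function of the sample eigenvalues. If $p\ge n+2$ and $n-r\ge C_\epsilon\log p$, correction reduces expected risk by a factor of at most $\{(1+\epsilon)p+C_\epsilon n\}/(n-r)$. Conversely, in a noiseless model with two population eigenvalues, a single capped trimmed-mean correction beats the best PCR rank by a factor of at least $\{\sqrt{(p-r)/(n-r)}-C\}_+^2$, once $n-r$ exceeds an absolute constant. The largest gain is therefore $(1+o(1))p/(n-r)$ when $p\gg n$ and $n-r\gg\log p$. In particular, the factor $p/n$ is optimal when $r=o(n)$, while near interpolation the gain is unbounded even at $p=2n$. A second bound, sharp when $r=o(n)$ and $p\gg n$, holds conditionally on the design and covers corrections chosen from the whole design.

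## 1. Introduction

Many weak covariates can raise all sample eigenvalues by nearly the same amount. PCR divides by the raised eigenvalues, and the resulting bias is present at every rank. Zhao (2026a) proposed subtracting this floor. For a flat Gaussian tail, an aligned head of dimension $o(n)$ at the scale of the floor, and a large enough signal-to-noise ratio, he proved that the risk of dPCR is $O_{\mathbb P}(n/p)$ times that of the best PCR rank.

That result leaves open how far the gain can be pushed. A spectrum with several scales might compound it, a cutoff inside a cluster might leave more to repair, and componentwise corrections might do much better than a scalar one. To rule out these possibilities one needs a lower bound on the risk of every corrected estimator, relative to PCR on the same problem and with no assumption on the spectrum.

We prove such a bound and an example that attains it. Both are governed by the *residual aspect ratio*
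$$
\frac{p-r}{n-r},
$$
the number of covariates per observation after $r$ components have been fitted.

There are three main results, all for Gaussian design.

1. **A ceiling for every covariance.** Suppose $p\ge n+2$ and $n-r\ge C_\epsilon\log p$. No correction computed from the sample eigenvalues improves the expected risk of rank-$r$ PCR by a factor greater than $\{(1+\epsilon)p+C_\epsilon n\}/(n-r)$. The bound needs no eigengap, alignment or condition-number assumption, and it has no additive remainder.

2. **A matching example.** When the residual aspect ratio diverges and $n-r$ exceeds an absolute constant, scalar dPCR with a capped plug-in floor can gain $(1-o(1))(p-r)/(n-r)$ over the best PCR rank. For $p\gg n$ and $n-r\gg\log p$, this determines the largest gain with its constant. It also gives gains of order $n$ at $p=2n$.

3. **A conditional ceiling.** If $p>n$ and $r=o(n)$, the gain in conditional risk is at most $(1+o_{\mathbb P}(1))(1+\sqrt{p/n})^2$, simultaneously over signals, noise levels and corrections. Thus the rate $n/p$ cannot be improved in the metric in which it was first proved.

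**Organization.** Section 2 reviews earlier work and Section 3 defines the gain. Section 4 states the ceilings, and Section 5 gives the example and the resulting characterization. Sections 6 and 7 discuss the scope of the results and conclude. All proofs are in Appendix A.

## 2. Related work and novelty boundaries

### 2.1 Existing comparisons

**Gains from undoing implicit shrinkage.** Dicker and Foster (2013) corrected rank-one PCR in a one-factor model. Zhao (2026a) treated several components and heterogeneous tails, with a lower bound for PCR at all ranks. The estimator, the trimmed-mean floor and the all-rank comparison used here are his. Related gains come from negative ridge penalties (Kobak et al., 2020; Tsigler and Bartlett, 2023), from inflating the minimum-norm interpolator (Freeman, 2025), and from negative-shifted gradient descent (Zhao, 2026b). These papers exhibit gains under structural assumptions on the covariance.

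**Comparisons with shrinkage methods.** Dhillon et al. (2013) compared PCR with ridge regression for fixed design, and Hucker and Wahl (2023) compared it with its population counterpart. Kim et al. (2026) compare PCR with monotone spectral filters, problem by problem. The dPCR filter lies outside that class, since it exceeds one and decreases along the retained spectrum.

**Proportional limits.** Green and Romanov (2025) computed the limiting risk of PCR. Lecoiu et al. (2026), Lu et al. (2026) and Stark et al. (2026) study optimal spectral filters for a given limiting model. Our question takes a supremum over models at given $(n,p,r)$, so condition numbers cannot be kept bounded.

### 2.2 What is added here

To our knowledge, neither a sharp covariance-free ceiling on the gain nor the role of the residual aspect ratio has appeared before.

Several tools are borrowed. Deleting one column at a time is standard in this literature (Bartlett et al., 2020; Kim et al., 2026). The population variance of a sample eigenvector is the quantity studied by Ledoit and Péché (2011). The representation of a Gaussian Gram matrix as a mixture of Wishart matrices comes from the polar decomposition (see Chikuse, 1990). Our main technical step, Proposition A.3, is a finite-sample lower bound on the conditional mean of this variance, for every sample eigenvector and every covariance.

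## 3. Setup, estimators, and the gain

Let
$$
y=X\beta^\star+\varepsilon,\qquad X=Z\Sigma^{1/2}\in\mathbb R^{n\times p},\qquad \varepsilon\sim N(0,\sigma^2I_n),
$$
where $Z$ has independent standard Gaussian entries and is independent of $\varepsilon$. Assume $p>n$ and $\Sigma\succ0$. After a rotation, $\Sigma=\operatorname{diag}(\lambda_1,\dots,\lambda_p)$ with $\lambda_1\ge\dots\ge\lambda_p$. Write $\|v\|_\Sigma^2=v^\top\Sigma v$. Matrix norms are operator norms.

We use the unnormalized Gram matrix $K=XX^\top$, so our eigenvalues and floors are $n$ times those of Zhao (2026a). The eigenvalues of $K$ are $\mu_1>\dots>\mu_n>0$, and $\widehat u_j,\widehat v_j$ are the corresponding left and right singular vectors of $X$. For a rank $1\le r<n$, put
$$
k=n-r,\qquad m=p-r,\qquad \Pi=\sum_{j\le r}\widehat v_j\widehat v_j^\top .
$$

**Definition 3.1 (Corrected PCR).** For $a=(a_1,\dots,a_r)$ with $0\le a_j<\mu_j$, let
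$$
\widehat\beta(a,r)=\sum_{j\le r}\frac{\widehat v_j^\top X^\top y}{\mu_j-a_j}\,\widehat v_j .
$$
A *correction rule* chooses $a$ as a measurable function of $(\mu_1,\dots,\mu_n)$. The function may be designed with knowledge of $(\Sigma,\beta^\star,\sigma)$.

PCR is the case $a=0$, and dPCR is the case of equal $a_j$. Rank-zero PCR is the zero estimator. The conditional and expected risks are
$$
\overline R_X(a,r)=\mathbb E_\varepsilon\|\widehat\beta(a,r)-\beta^\star\|_\Sigma^2,\qquad R(a,r)=\mathbb E\,\overline R_X(a,r).
$$

**Definition 3.2 (Largest gain).** Set
$$
\mathcal G(n,p,r)=\sup\frac{\mathbb E\min_{0\le r'\le n}\overline R_X(0,r')}{R(a,r)},
$$
where the supremum is over $\Sigma\succ0$, $\beta^\star\ne0$, $\sigma\ge0$ and correction rules.

The numerator lets PCR use the best rank for each realized design. Below, $c,C$ and $k_0$ are absolute positive constants, and $c_\epsilon,C_\epsilon$ depend only on $\epsilon$.

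### 3.1 Why the residual ratio appears

The following is motivation only. Suppose $r$ covariates have large variance and the other $m$ have variance $\tau$. The weak covariates add about $m\tau I_n$ to $K$. Fitting the strong covariates leaves $k$ sample dimensions, on which this floor fluctuates by about $\tau\sqrt{mk}$. PCR pays for the floor, whereas dPCR pays only for the fluctuation. The squared ratio of the two is $m/k$.

## 4. Ceilings for every covariance

**Roadmap.** The table lists the results and the risk to which each applies.

| Result | Dimensions | Risk | Conclusion |
|---|---|---|---|
| Theorem 4.1 | $p\ge n+2$, $k\ge C_\epsilon\log p$ | Expected | Gain $\le\{(1+\epsilon)p+C_\epsilon n\}/k$ |
| Theorem 4.2 | $p>n$, $k\ge k_0$ | Conditional | Gain $\le Cnp/k^2$ with high probability |
| Theorem 5.1 | $p>n$, $k\ge k_0$ | Expected | An example with gain $\ge(\sqrt{m/k}-C)_+^2$ |

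**Theorem 4.1 (Expected-risk ceiling).** For every $\epsilon>0$ there is $C_\epsilon$ with the following property. If $p\ge n+2$ and $n-r\ge C_\epsilon\log p$, then for every $\Sigma\succ0$, $\beta^\star$, $\sigma\ge0$ and every correction rule,
$$
R(0,r)\le\frac{(1+\epsilon)p+C_\epsilon n}{n-r}\,R(a,r).
$$

The comparison is with PCR at the same rank, so it also holds for the best PCR rank.

**Theorem 4.2 (Conditional-risk ceiling).** Let $p>n$, $n-r\ge k_0$ and $\Sigma\succ0$. With probability at least $1-Ce^{-c(n-r)}$,
$$
\overline R_X(0,r)\le \frac{Cnp}{(n-r)^2}\,\overline R_X(a,r)
$$
simultaneously for all $\beta^\star$, all $\sigma\ge0$ and all vectors $a$ with $0\le a_j<\mu_j$. Along any sequence of such models with $r=o(n)$, the factor can be replaced by $(1+o_{\mathbb P}(1))(1+\sqrt{p/n})^2$.

**Proof architecture.** Theorem 4.2 follows from a bound on the norm of $\Pi$ in the prediction metric. That argument loses a factor $n/k$, because it overlooks that fitting many components also amplifies the error of the corrected estimator.

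Theorem 4.1 recovers this factor. Deleting one column expresses both biases through the population variances of sample eigenvectors. Each such eigenvector either has a large population variance or has an eigenvalue close to the smallest one. In the second case we compare it with the null space of the design, whose dimension is less than $p$. That comparison produces the leading constant.

## 5. Attaining the ceiling

**Theorem 5.1 (Two population eigenvalues suffice).** Let $p>n$, $r\ge1$ and $n-r\ge k_0$. Take
$$
\Sigma=\operatorname{diag}(I_r,\tau I_{p-r}),\qquad \beta^\star=e_1,\qquad \sigma=0,
$$
and use the scalar correction
$$
a_1=\dots=a_r=\min\Big\{\frac1{n-r}\sum_{j>r}\mu_j,\ \frac{\mu_r}2\Big\}.
$$
For all sufficiently small $\tau>0$, depending on $(n,p,r)$,
$$
\frac{\mathbb E\min_{0\le r'\le n}\overline R_X(0,r')}{R(a,r)}\ge\left(\sqrt{\frac{p-r}{n-r}}-C\right)_+^2 .
$$
Moreover, $\mathcal G(n,p,r)\ge1$ for these dimensions.

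The correction is the trimmed mean of Zhao (2026a), capped to keep the denominators away from zero.

**Corollary 5.2 (The largest gain).**

(i) If $p/n\to\infty$ and $(n-r)/\log p\to\infty$, then
$$
\mathcal G(n,p,r)=(1+o(1))\frac{p-r}{n-r}.
$$

(ii) Fix $\delta>0$. If $p\ge\max\{(1+\delta)n,\ n+2\}$ and $n-r\ge C\log p$, then
$$
c\,\frac{p-r}{n-r}\le\mathcal G(n,p,r)\le C\,\frac{1+\delta}{\delta}\,\frac{p-r}{n-r}.
$$

In the range of (ii), some sequence of problems has a vanishing risk ratio exactly when the residual aspect ratio diverges. This does not require $p/n\to\infty$. For example, at $p=2n$ and $r=n-\lceil\sqrt n\rceil$, the largest gain has order $\sqrt n$. At $p=2n$ and $r=n-k_0$, Theorem 5.1 gives a gain of at least $cn$ for large $n$.

## 6. Discussion and limitations

**Scalar and componentwise correction.** Separate corrections can outperform a common floor on a given problem. They do not raise the largest gain in the range of Corollary 5.2(i), where a scalar plug-in rule is already extremal.

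**The extremal model.** The example has a perfectly conditioned, exactly aligned head, but its floor is small relative to the head. It shows the size of the possible risk ratio. It does not show that PCR is inconsistent. Its gains at fixed $p/n$ need $r/n\to1$, so they do not conflict with the results of Zhao (2026a) for low-dimensional heads.

**What is not proved.** We do not determine the order of $\mathcal G$ when $p/n\to1$ or when $n-r$ is below a constant multiple of $\log p$. Theorem 4.1 concerns a prespecified rank and corrections computed from eigenvalues. For other design-dependent corrections we have only Theorem 4.2. Neither theorem covers corrections fitted to the training noise. Gaussianity is used throughout.

## 7. Conclusion

Under Gaussian design and the dimension conditions of Corollary 5.2, the largest benefit of correcting PCR denominators from the sample spectrum is set by $(p-r)/(n-r)$. At low rank this equals $p/n$ to first order, so no other spectrum improves the known rate. Near interpolation it is much larger, and a scalar trimmed-mean correction attains it.

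## Appendix A. Proofs and supporting derivations

Throughout, $0<\epsilon\le1/20$ and $k\ge k_0$. Whenever $\epsilon$ appears, we also assume $\epsilon k\ge1$. We use without comment that the nonzero eigenvalues below are almost surely simple and interlace strictly. We also use the standard tail bounds for weighted chi-square variables and for $\|Z\|$.

### A.1 Population variances of sample eigenvectors

In this subsection $X'$ is any $n\times p'$ Gaussian design with covariance $\Sigma'\succ0$, where $n+1\le p'\le p$. Let $K'=X'X'^\top$ have eigenvalues $\xi_1>\dots>\xi_n$, and let $u_i,v_i$ be the singular vectors of $X'$. Define
$$
d_i=v_i^\top\Sigma'v_i,\qquad \bar d_i=\mathbb E(d_i\mid\xi),\qquad
W=\Big(\frac{v_i^\top\Sigma'v_j}{\sqrt{\xi_i\xi_j}}\Big)_{i,j\le r},
$$
$$
N(t)=\sum_{i=1}^n\frac{t}{\xi_i+t},\qquad N_*=\sum_{i=1}^n\frac{\xi_n}{\xi_i}.
$$

Append an independent row $x_0\sim N(0,\Sigma')$. The enlarged Gram matrix $K^+$ has eigenvalues $\eta_b$ satisfying
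$$
\eta_1>\xi_1>\eta_2>\dots>\xi_n>\eta_{n+1}>0.
$$
Let $q_b$ be the last coordinate of its $b$th unit eigenvector. The law of $K^+$ is orthogonally invariant. Hence $(q_b^2)$ is independent of $\eta$ and is distributed as the squared coordinates of a uniform unit vector.

Put $\gamma_i=u_i^\top X'x_0$. Given $X'$, the vector $(\gamma_i/\xi_i)_{i\le r}$ is $N(0,W)$, and $\mathbb E(\gamma_i^2\mid X')=\xi_id_i$ for every $i$. Finally, let $\varsigma$ be the Schur complement of $K'$ in $K^+$, so that
$$
1/\varsigma=\sum_b q_b^2/\eta_b. \tag{1}
$$

**Lemma A.1 (One additional observation).**

(i) Let $g\sim N(0,I_r)$ be independent of $X'$. For every integer $1\le\nu<k/2$,
$$
\mathbb E(1+g^\top Wg)^\nu\le\Big(\frac n{k-2\nu}\Big)^\nu,\qquad
\mathbb E\|W\|^\nu\le\binom{r+\nu}{\nu}(k-2\nu)^{-\nu}. \tag{2}
$$
The same bounds hold with $W$ replaced by $(Z_H^\top Z_H)^{-1}$, where $Z_H$ is an $n\times r$ standard Gaussian matrix.

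(ii) With probability at least $1-n^2e^{-ck}$, we have $\bar d_i/\xi_i\le Cn/\{kN(\xi_i)\}$ for all $i\le r$.

(iii) Almost surely, $\bar d_i\ge\mathbb E(\varsigma\mid\xi)/(p'-n)$ for all $i\le n$.

*Proof.* Let $Q_j$ be the sum of the last $j$ values of $q_b^2$. Its beta distribution gives, for $2\nu<j$,
$$
\mathbb EQ_j^{-\nu}=\prod_{i=1}^\nu\frac{n+1-2i}{j-2i}\le\Big(\frac n{j-2\nu}\Big)^\nu. \tag{3}
$$

(i) The $b$th eigenvector of $K^+$ has coordinate $q_b\gamma_i/(\eta_b-\xi_i)$ along $(u_i,0)$. Project $e_{n+1}$ onto the eigenvectors with $b>r$. The projection has squared norm $Q=Q_{k+1}$ and last coordinate $Q$. For $i\le r$, its coordinate along $(u_i,0)$ has absolute value
$$
|\gamma_i|\sum_{b>r}\frac{q_b^2}{\xi_i-\eta_b}\ge \frac{Q|\gamma_i|}{\xi_i}.
$$
Therefore $1+\sum_{i\le r}\gamma_i^2/\xi_i^2\le1/Q$, and (3) proves the first bound.

It also follows that $g^\top Wg$ is stochastically dominated by $1/Q-1$, which is distributed as a ratio $\chi_r^2/\chi_{k+1}^2$ of independent variables. Keeping only the top eigenvalue of $W$ gives
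$$
(2\nu-1)!!\,\mathbb E\|W\|^\nu\le\prod_{i=1}^\nu\frac{r+2i-2}{k+1-2i}.
$$
The second bound follows because $(r+2i-2)/(2i-1)\le(r+i)/i$. Finally, $g^\top(Z_H^\top Z_H)^{-1}g$ has exactly the law $\chi_r^2/\chi_{k+1}^2$ (Hotelling's distribution), so the same argument applies to it.

(ii) Fix $i\le r$, and put $t=\xi_i$, $w_b=t/(\eta_b+t)$ and $\theta=\sum_bw_bq_b^2$. Block inversion gives
$$
(K^++t)^{-1}e_{n+1}=\frac\theta t\big(-(K'+t)^{-1}X'x_0,\ 1\big).
$$
The squared norm of the left side is at most $\theta/t^2$. Thus $\gamma_i^2/\xi_i^2\le4/\theta$.

The sequence $\min(w_b,1/2)$ is nondecreasing and is constant on its last $k+1$ entries. It is therefore a nonnegative combination of indicators of terminal segments of length at least $k+1$. By interlacing, its sum is at least $N(\xi_i)/2$. Hence
$$
\theta\ge\tfrac12N(\xi_i)\min_{j\ge k+1}Q_j/j .
$$
Take $\nu=\lfloor k/4\rfloor$. By (3), $\mathbb E\{N(\xi_i)\gamma_i^2/\xi_i^2\}^\nu\le n(16n)^\nu$. Integrating over $x_0$ and applying Jensen's inequality yields
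$$
\mathbb E\{N(\xi_i)\bar d_i/\xi_i\}^\nu\le \frac{n(16n)^\nu}{(2\nu-1)!!}\le n(Cn/k)^\nu .
$$
Markov's inequality and a union bound over $i$ finish this part.

(iii) Write the enlarged design as $(K^+)^{1/2}H$, where $H$ has orthonormal rows. In these coordinates, Lebesgue measure is proportional to $\det(K^+)^{(p'-n-2)/2}\,dK^+dH$. The Gaussian density is proportional to $\exp\{-\operatorname{tr}(K^+H\Sigma'^{-1}H^\top)/2\}$. Given $H$, the matrix $K^+$ is therefore Wishart with $p'$ degrees of freedom.

By the partitioned Wishart theorem (Muirhead, 1982, Theorem 3.2.10), there is $\omega_H>0$ such that, given $(H,K')$, the column $X'x_0$ is Gaussian with covariance $\omega_HK'$ and $\varsigma\sim\omega_H\chi^2_{p'-n}$. Consequently,
$$
\mathbb E(\gamma_i^2\mid H,K')\ge\omega_H\xi_i=\frac{\xi_i\,\mathbb E(\varsigma\mid H,K')}{p'-n}.
$$
Take conditional expectations given $\xi$. ∎

The next lemma identifies the columns that act as a scalar floor at a given resolution $t$.

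**Lemma A.2 (Floors at every scale).** Write $K^+=\sum_{j\le p'}\lambda'_jz_jz_j^\top$, where the $\lambda'_j$ are nonincreasing and the $z_j$ are independent standard Gaussian vectors. Let $K^+_{>h}$ be the sum over $j>h$, and let $T_h=\sum_{j>h}\lambda'_j$. With probability at least $1-p'e^{-k}$, the following holds for all $t>0$ and $0\le h<p'$:
$$
\lambda'_{h+1}\{\operatorname{tr}(K^++t)^{-1}+k/t\}\le c\epsilon^2
\quad\Longrightarrow\quad
\pm(K^+_{>h}-T_hI)\preceq\epsilon(K^++t).
$$

*Proof.* We use the matrix deviation inequality (Vershynin, 2018, Theorem 11.1.5). If $G$ is a standard Gaussian matrix and $f$ is a norm with $f\le b\|\cdot\|$, then
$$
\mathbb E\sup_{u\in\mathcal U}|f(Gu)-\mathbb Ef(Gu)|\le Cb\,\mathbb E\sup_{u\in\mathcal U}|g^\top u|,
$$
where $g$ is a standard Gaussian vector. Define
$$
B_h(t)=K^+-K^+_{>h}+(T_h+t)I,\qquad
\theta_h(t)=\lambda'_{h+1}\{\operatorname{tr}B_h(t)^{-1}+k/t\}.
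$$

Condition on $z_1,\dots,z_h$, and let $t$ be a function of these vectors. Apply the inequality to $f(x)=(\sum_{j>h}\lambda'_jx_j^2)^{1/2}$ and $\mathcal U=\{u:u^\top B_h(t)u\le1\}$. This ellipsoid has radius at most $t^{-1/2}$, and $|\mathbb Ef(g)-\sqrt{T_h}|\le(\lambda'_{h+1})^{1/2}$. Together with Gaussian concentration, this gives, with probability at least $1-e^{-k}$,
$$
\sup_{u\in\mathcal U}\Big|\sqrt{u^\top K^+_{>h}u}-\sqrt{T_h}\,\|u\|\Big|\le C\sqrt{\theta_h(t)} .
$$
Use this at the unique $t$ for which $\theta_h(t)=2c\epsilon^2$. Since $T_h\|u\|^2\le1$ on $\mathcal U$, a small enough $c$ gives
$$
\pm(K^+_{>h}-T_hI)\preceq(\epsilon/2)B_h(t). \tag{4}
$$
By monotonicity in $t$, (4) then holds whenever $\theta_h(t)\le2c\epsilon^2$. Intersect these events over $h$. Inequality (4) implies both the conclusion of the lemma and
$$
\operatorname{tr}B_h(t)^{-1}\le2\operatorname{tr}(K^++t)^{-1}. \tag{5}
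$$

Now fix $t$ and argue downward from $h=p'$, where (5) is trivial. The hypothesis for one value of $h$ implies it for all larger values. Since $B_h+\lambda'_{h+1}z_{h+1}z_{h+1}^\top\succeq B_{h+1}$ and $B_h\succeq tI$, interlacing gives
$$
\operatorname{tr}B_h^{-1}\le\operatorname{tr}B_{h+1}^{-1}+1/t.
$$
So (5) at $h+1$ and the hypothesis at $h$ give $\theta_h(t)\le2c\epsilon^2$. This proves (4) and (5) at $h$. ∎

**Proposition A.3 (Lower bound for every eigenvector).** With probability at least $1-C_\epsilon pe^{-c\epsilon^2k}$, for all $i\le n$,
$$
\frac{\xi_i}{\bar d_i}\le C_\epsilon\{k+N(\xi_i)\}+(1+C\epsilon)\frac pn(N_*+2\epsilon k)\,\mathbf 1\{\xi_n\ge(1-5\epsilon)\xi_i\}. \tag{6}
$$

*Proof.* The weights $\eta_{n+1}/\eta_b$ lie in $[0,1]$ and are independent of $(q_b^2)$. By interlacing, their sum is at most $N_*+1$. Equation (1) and chi-square concentration give
$$
n\eta_{n+1}/\varsigma\le(1+C\epsilon)(N_*+2\epsilon k) \tag{7}
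$$
except with probability $Ce^{-c\epsilon^2k}$. Let $\mathcal B$ be the event that (7) or Lemma A.2 fails.

Work outside $\mathcal B$. Set $\tau_i=c\epsilon^2\xi_i/[2\{k+N(\xi_i)\}]$ and $h=\#\{j:\lambda'_j>\tau_i\}$. By interlacing, $\xi_i\operatorname{tr}(K^++\xi_i)^{-1}\le N(\xi_i)+1$. So the conclusion of Lemma A.2 holds at $t=\xi_i$, trivially so if $h=p'$.

For $u=(u_i,0)$,
$$
\sum_{j\le h}\lambda'_j(z_j^\top u)^2\le\tau_i^{-1}\sum_j(\lambda'_j)^2(z_j^\top u)^2=\xi_id_i/\tau_i .
$$
Testing Lemma A.2 on $u$ and on the last eigenvector of $K^+$ gives, respectively,
$$
\xi_i\le\xi_id_i/\tau_i+T_h+2\epsilon\xi_i,\qquad T_h\le\eta_{n+1}+2\epsilon\xi_i .
$$
Hence, outside $\mathcal B$, for every $i$,
$$
d_i>\epsilon\tau_i\qquad\text{or}\qquad\eta_{n+1}\ge(1-5\epsilon)\xi_i. \tag{8}
$$

Except with probability $\mathbb P(\mathcal B)/\epsilon$, we have $\mathbb P(\mathcal B\mid\xi)\le\epsilon$. Fix such a spectrum $\xi$. If $\mathbb P(d_i>\epsilon\tau_i\mid\xi)\ge\epsilon$, then $\bar d_i\ge\epsilon^2\tau_i$, and the first term of (6) suffices.

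Otherwise, (7) and the second alternative in (8) hold together with conditional probability at least $1-2\epsilon$. The indicator in (6) then equals one, and
$$
\mathbb E(\varsigma\mid\xi)\ge\frac{n\xi_i}{(1+C\epsilon)(N_*+2\epsilon k)} .
$$
Apply Lemma A.1(iii). ∎

### A.2 Proof of Theorem 4.2

Take $X'=X$. The definition of $W$ gives $\|v\|_\Sigma^2\le\|W\|\,\|Xv\|^2$ for $v$ in the range of $\Pi$. Also $\|X\Pi v\|\le\|Xv\|\le\|Z\|\,\|v\|_\Sigma$ for every $v$. Thus the idempotent $\Sigma^{1/2}\Pi\Sigma^{-1/2}$ has squared norm at most $\|W\|\|Z\|^2$.

An idempotent other than $0$ or $I$ has the same norm as its complement (see Szyld, 2006). For every $b$ in the range of $\Pi$, it follows that
$$
\|(I-\Pi)\beta^\star\|_\Sigma^2=\|(I-\Pi)(\beta^\star-b)\|_\Sigma^2\le\|W\|\|Z\|^2\,\|\beta^\star-b\|_\Sigma^2 . \tag{9}
$$
This compares the squared biases. The conditional variance is
$$
\sigma^2\sum_{j\le r}\frac{\mu_j\,\widehat v_j^\top\Sigma\widehat v_j}{(\mu_j-a_j)^2}, \tag{10}
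$$
which is smallest at $a=0$. Since $\|W\|\|Z\|^2\ge1$, the risk ratio is at most $\|W\|\|Z\|^2$.

Taking $\nu=\lfloor k/4\rfloor$ in (2) gives
$$
(\mathbb E\|W\|^\nu)^{1/\nu}\le Cn/k^2, \tag{11}
$$
and the same bound then holds for all lower moments. Markov's inequality and the tail bound for $\|Z\|$ prove the first claim.

If $r=o(n)$, take $\nu=\lceil\sqrt{rn}\rceil$ instead. Then $\nu\to\infty$, $\nu=o(n)$ and
$$
\binom{r+\nu}{\nu}^{1/\nu}\le\{e(r+\nu)/r\}^{r/\nu}\to1.
$$
Hence $\|W\|\le(1+o_{\mathbb P}(1))/n$. Together with $\|Z\|\le(1+o_{\mathbb P}(1))(\sqrt n+\sqrt p)$, this proves the second claim. ∎

### A.3 Proof of Theorem 4.1

**Step 1: reduction to one coordinate.** By (10), it suffices to treat $\sigma=0$. Changing the sign of a column of $X$ preserves its law and leaves $K$, hence $a$, unchanged. Averaging over these signs removes the cross terms between coordinates of $\beta^\star$. It therefore suffices to take $\beta^\star=e_\ell$ and an arbitrary correction rule.

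Write $\lambda=\lambda_\ell$, and let $x=\sqrt\lambda z$ be the $\ell$th column of $X$. Let $X'$ be $X$ without this column, and use the notation of Section A.1. Then $K=K'+xx^\top$ and $\mu_1>\xi_1>\mu_2>\dots>\xi_n$. The variables $\zeta_i=u_i^\top z$ are independent standard Gaussians, independent of $X'$. Define
$$
\alpha_a=\sum_{j\le r}\frac{\widehat u_j^\top x}{\mu_j-a_j}\widehat u_j,\qquad
s_a=1-x^\top\alpha_a,\qquad
P_D=\sum_{j>r}\widehat u_j\widehat u_j^\top .
$$
The estimator is $X^\top\alpha_a$. The error $e_\ell-X^\top\alpha_a$ has coordinate $s_a$ at $\ell$, and its other coordinates are $-X'^\top\alpha_a$. A subscript $0$ denotes PCR. In particular, $s_0=\|(I-\Pi)e_\ell\|^2\in[0,1]$.

Put $\pi_j=(\widehat u_j^\top x)^2$. The identity $(\mu_j-\xi_i)u_i^\top\widehat u_j=(u_i^\top x)(\widehat u_j^\top x)$ gives
$$
u_i^\top\alpha_a=\sqrt\lambda\,\zeta_iD_i,\qquad u_i^\top\alpha_0=\sqrt\lambda\,\zeta_iL_i,\qquad u_i^\top P_Dz=\zeta_i\rho_i,
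$$
where
$$
D_i=\sum_{j\le r}\frac{\pi_j}{(\mu_j-a_j)(\mu_j-\xi_i)},\quad
L_i=\sum_{j\le r}\frac{\pi_j}{\mu_j(\mu_j-\xi_i)},\quad
\rho_i=\sum_{j>r}\frac{\pi_j}{\mu_j-\xi_i}.
$$
These quantities, like $s_a$, depend only on $\xi$ and $(\zeta_i^2)$. Averaging over the signs of the $\zeta_i$ shows that the two risks, conditional on $\xi$ and $(\zeta_i^2)$, are $\lambda B_a$ and $\lambda B_0$, where
$$
B_a=s_a^2+\sum_i\xi_i\bar d_i\zeta_i^2D_i^2,\qquad
B_0=s_0^2+\sum_i\xi_i\bar d_i\zeta_i^2L_i^2 . \tag{12}
$$

For $i\ge r$ we have $0<L_i\le D_i$. For $i<r$ we use $\xi_iL_i=s_0-\rho_i$, which follows from $K'\alpha_0=s_0x-P_Dx$. The triangle inequality now gives
$$
\sqrt{B_0}\le\sqrt{B_a}+s_0\sqrt{1+V}+\Big(J\max_{i<r}\frac{\bar d_i}{\xi_i}\Big)^{1/2}, \tag{13}
$$
where
$$
V=\sum_{i\le r}\zeta_i^2\frac{\bar d_i}{\xi_i},\qquad J=\|P_Dz\|^2=\sum_i\zeta_i^2\rho_i^2.
$$
An empty maximum is zero.

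**Step 2: a good event.** Let $\mathcal E$ be the event on which (6) and Lemma A.1(ii) hold, together with
$$
1+V\le(1+C\epsilon)\frac nk,\qquad
\Big|\sum_{i>n-j}(\zeta_i^2-1)\Big|\le\epsilon(j+k)\quad(1\le j\le n). \tag{14}
$$
This event depends only on $\xi$ and $(\zeta_i^2)$. Given those variables, $V$ is the conditional mean of $g^\top Wg$ with $g=(\zeta_i)_{i\le r}$. Jensen's inequality and (2), with $\nu=\lfloor\epsilon k\rfloor$, therefore control the first condition in (14). Chi-square concentration controls the second. Thus
$$
\mathbb P(\mathcal E^c)\le C_\epsilon p^2e^{-c\epsilon^2k}. \tag{15}
$$

Work on $\mathcal E$ through Step 4. Set $t=\mu_r$ and
$$
M=N(t),\qquad \widetilde M=\sum_i\zeta_i^2\frac t{\xi_i+t},\qquad \widetilde N_*=\sum_i\zeta_i^2\frac{\xi_n}{\xi_i}.
$$
Since $\xi_i<t$ for $i\ge r$, we have $M\ge k/2$ and $N_*\le2M$. For any nondecreasing weights $w_i\in[0,1]$, (14) gives $|\sum_iw_i(\zeta_i^2-1)|\le\epsilon(\sum_iw_i+k)$. Hence
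$$
M/2\le\widetilde M\le2M,\qquad (1-\epsilon)N_*\le\widetilde N_*+\epsilon k . \tag{16}
$$
The function $N(u)$ is increasing and $N(u)/u$ is decreasing, so
$$
k+N(\xi_i)\le3M(1+\xi_i/t). \tag{17}
$$

**Step 3: the attenuation $s_0$.** Put $A=\|\alpha_0\|^2$. Then
$$
A\le\|K^{-1}x\|^2,\qquad A\le4\|(K+t)^{-1}x\|^2,\qquad I-\Pi\preceq2t(X^\top X+t)^{-1}.
$$
Apply the Sherman–Morrison formula $(K+u)^{-1}x=(K'+u)^{-1}x/\{1+x^\top(K'+u)^{-1}x\}$ at $u=0$ and $u=t$. This gives
$$
\lambda A\le\min\{1/\widetilde N_*,\ 4/\widetilde M\},\qquad
s_0\le\frac2{1+\lambda\widetilde M/t}. \tag{18}
$$

The Euclidean inner product of $(I-\Pi)e_\ell$ with $e_\ell-X^\top\alpha_a$ equals $s_0$. In coordinates,
$$
s_0=s_0s_a+\lambda\sum_i\xi_i\zeta_i^2L_iD_i . \tag{19}
$$
The Cauchy–Schwarz inequality yields
$$
s_0^2\le(1+\Theta)B_a,\qquad \Theta=\lambda^2\sum_i\frac{\xi_i}{\bar d_i}\zeta_i^2L_i^2 .
$$

We have $\lambda^2\sum_i\zeta_i^2L_i^2=\lambda A$. By (18) and the case $a=0$ of (19),
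$$
\lambda^2\sum_i(1+\xi_i/t)\zeta_i^2L_i^2=\lambda A+\frac{\lambda s_0(1-s_0)}t\le\frac6{\widetilde M}.
$$
By (16) and (17), the first term of (6) therefore contributes at most $C_\epsilon$ to $\Theta$. For the second term, (16) and (18) give $k\lambda A\le16$ and then $(N_*+2\epsilon k)\lambda A\le1+C\epsilon$. We conclude that
$$
s_0^2\le\{(1+C\epsilon)p/n+C_\epsilon\}B_a . \tag{20}
$$

**Step 4: the discarded signal $J$.** Since $P_D\alpha_a=P_DK\alpha_a=0$,
$$
z^\top P_D(K'-\xi_nI)\alpha_a=-\sqrt\lambda(1-s_a)J.
$$
Equivalently, $J=s_aJ-\sum_i\zeta_i^2\rho_i(\xi_i-\xi_n)D_i$. The Cauchy–Schwarz inequality gives
$$
J^2\le B_a\Big\{J^2+\sum_i\zeta_i^2\rho_i^2\Big(1-\frac{\xi_n}{\xi_i}\Big)^2\frac{\xi_i}{\bar d_i}\Big\}.
$$

We bound the braces using three facts.

- Since $P_D\preceq2t(K+t)^{-1}\preceq2t(K'+t)^{-1}$, we have $J\le2\widetilde M\le4M$.
- Since $P_DK'P_D\preceq tP_D$, we have $\sum_i\zeta_i^2\rho_i^2(1+\xi_i/t)\le2J$.
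- Whenever the indicator in (6) is nonzero, $(1-\xi_n/\xi_i)^2\le25\epsilon^2$.

Together with (6), (17) and $N_*+2\epsilon k\le CM$, these give
$$
J\le(C\epsilon^2p/n+C_\epsilon)\,M\,B_a . \tag{21}
$$

For $i<r$ we have $\xi_i>t$, so Lemma A.1(ii) gives $\bar d_i/\xi_i\le Cn/(kM)$. Substitute this bound, (14), (20) and (21) into (13). On $\mathcal E$,
$$
\sqrt{B_0}\le\Big\{(1+C\epsilon)\sqrt{p/k}+C_\epsilon\sqrt{n/k}\Big\}\sqrt{B_a}. \tag{22}
$$

**Step 5: the exceptional event.** We compare both risks with $b_\ell=\min\{\lambda,\lambda_{r+1}^2/\lambda\}$, allowing polynomial factors in $p$.

Split $X=[X_H\ X_T]$ and $Z=[Z_H\ Z_T]$ after column $r$. For a unit vector $v\in\ker\Pi$, both $\|Xv\|^2$ and $\|X_Tv_T\|^2$ are at most $\lambda_{r+1}\|Z\|^2$. Solving $X_Hv_H=Xv-X_Tv_T$ for $v_H$ gives
$$
\|v\|_\Sigma^2\le\lambda_{r+1}\Xi,\qquad \Xi=1+4\|Z\|^2\|(Z_H^\top Z_H)^{-1}\| .
$$
Thus $\|\Sigma^{1/2}(I-\Pi)\Sigma^{1/2}\|\le\lambda_{r+1}\Xi$, and
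$$
\|(I-\Pi)e_\ell\|_\Sigma^2\le\Xi^2\lambda_{r+1}^2/\lambda . \tag{23}
$$
Combine (23) with (9) at $b=0$. The moment bound (11), applied to the full design and to $(Z_H^\top Z_H)^{-1}$, gives
$$
\big(\mathbb E\|(I-\Pi)e_\ell\|_\Sigma^4\big)^{1/2}\le Cp^4b_\ell . \tag{24}
$$

For a lower bound on $B_a$, work on $\mathcal E$. If $s_0\ge1/2$, then (20) gives $B_a\ge c_\epsilon/p$. Otherwise,
$$
D_r\ge L_r\ge A\ge\frac{(1-s_0)^2}{\|x\|^2}\ge\frac1{8\lambda n}.
$$
Also $\xi_r/\bar d_r\le C_\epsilon p$ by (6). In both cases,
$$
B_a\ge\frac{c_\epsilon}p\min\Big\{1,\frac{\zeta_r^2\xi_r^2}{\lambda^2n^2}\Big\}.
$$

The matrix $X'$ has $r$ columns with variance at least $\lambda_{r+1}$. The inverse Gram matrix of their standardized versions has expected trace $r/(k-1)$. Hence $\xi_r\ge\lambda_{r+1}/n$ with probability at least $1-1/(k-1)$. Also $\mathbb P(\zeta_r^2\ge1/4)>0.6$. For $k\ge C_\epsilon\log p$, these facts and (15) give
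$$
\lambda\,\mathbb EB_a\ge c_\epsilon p^{-5}b_\ell .
$$

By (15), (24) and the Cauchy–Schwarz inequality,
$$
\mathbb E(B_0\mathbf 1_{\mathcal E^c})\le C_\epsilon p^9\,\mathbb P(\mathcal E^c)^{1/2}\,\mathbb EB_a\le\mathbb EB_a,
$$
after enlarging the constant in the condition on $k$. Square (22), use $2C_\epsilon\sqrt{pn}\le\epsilon p+C_\epsilon^2n/\epsilon$, and add the contribution of $\mathcal E^c$. Rescaling $\epsilon$ proves the theorem. ∎

### A.4 Proof of Theorem 5.1

Fix $(n,p,r)$ and couple all values of $\tau$ through the same $Z$. Let $S=Z_H^\top Z_H$. After an orthogonal change of sample coordinates,
$$
X=\begin{pmatrix}S^{1/2}&\sqrt\tau\,G\\0&\sqrt\tau\,G_2\end{pmatrix},
$$
where $G\in\mathbb R^{r\times m}$ and $G_2\in\mathbb R^{k\times m}$ are standard Gaussian, and $S,G,G_2$ are independent. Put $g=S^{-1/2}e_1$.

**Limiting errors.** As $\tau\to0$, the top $r$ eigenpairs of $X^\top X$ converge to those of $S$, and the other eigenvalues are $O(\tau)$. For an eigenvector $(v_H,v_T)$ with eigenvalue $\mu=O(\tau)$, the two block equations give
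$$
v_H=-\sqrt\tau\{S^{-1/2}G+o(1)\}v_T,\qquad \{G_2^\top G_2+o(1)\}v_T=(\mu/\tau)v_T .
$$
Let $P_j$ project onto the top $j$ right singular vectors of $G_2$. Summing over the discarded eigenvectors, we obtain almost surely, for $0\le j\le k$,
$$
\tau^{-1}\Sigma^{1/2}\{e_1-\widehat\beta(0,r+j)\}\to\big(S^{-1/2}G(I-P_j)G^\top g,\ -(I-P_j)G^\top g\big). \tag{25}
$$
At every rank below $r$, the PCR risk has an almost surely positive limit.

The correction satisfies $a_1/\tau\to\bar a=\operatorname{tr}(G_2G_2^\top)/k$. This limit has mean $m$ and variance $2m/k$, and it is independent of $(S,G)$. Hence
$$
\tau^{-1}\Sigma^{1/2}\{e_1-\widehat\beta(a,r)\}\to\big(S^{-1/2}(GG^\top-\bar aI)g,\ -G^\top g\big). \tag{26}
$$
For $\tau\le1$, the correction changes the estimator by at most $2a_1/\mu_r\le2\tau\|Z\|^2\|S^{-1}\|$ in prediction norm. With (23) and (11), this justifies dominated convergence for the squared norm in (26).

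**The corrected risk.** The inverse Wishart moments (von Rosen, 1988) are
$$
\mathbb ES^{-1}=\frac{I}{k-1},\qquad
\mathbb ES^{-2}=\psi I,\qquad
\mathbb E(S^{-1}\operatorname{tr}S^{-1})=\frac{r(k-2)+2}{k(k-1)(k-3)}I,
$$
where $\psi=(n-1)/\{k(k-1)(k-3)\}$. The three scalar coefficients sum to $(k-1)\psi$. Given $S$,
$$
\mathbb E\|S^{-1/2}(GG^\top-mI)g\|^2=m\{g^\top S^{-1}g+\|g\|^2\operatorname{tr}S^{-1}\},\qquad
\mathbb E\|G^\top g\|^2=m\|g\|^2 .
$$
It follows that
$$
\lim_{\tau\to0}\tau^{-2}R(a,r)=m(k-1+2/k)\psi\le mk\psi . \tag{27}
$$

**All PCR ranks.** Let $\Gamma$ be $G$ multiplied by an orthonormal basis of the row space of $G_2$. It is an $r\times k$ standard Gaussian matrix, independent of $S$. Uniformly in $j$, the first block of (25) has norm at least
$$
m\|S^{-1}e_1\|-\|S^{-1/2}(GG^\top-mI)g\|-\|S^{-1/2}\Gamma\|\,\|\Gamma^\top g\| .
$$
The first term has $L^2$ norm $m\sqrt\psi$. The second has $L^2$ norm at most $\sqrt{mk\psi}$.

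For the third, Chevet's inequality and Gaussian concentration give
$$
\mathbb E(\|S^{-1/2}\Gamma\|^4\mid S)\le C(\operatorname{tr}S^{-1}+k\|S^{-1}\|)^2 .
$$
By (2) and (11), the right side has mean at most $C(n/k)^2$. Also $\|\Gamma^\top g\|^2\sim\chi_k^2/\chi_{k+1}^2$ has a bounded second moment. The third term therefore has $L^2$ norm at most $C\sqrt{n/k}\le Ck\sqrt\psi\le C\sqrt{mk\psi}$.

Fatou's lemma and the triangle inequality in $L^2$ now give
$$
\liminf_{\tau\to0}\tau^{-2}\,\mathbb E\min_{r'}\overline R_X(0,r')\ge(m-C\sqrt{mk})_+^2\,\psi .
$$
Divide by (27) and enlarge $C$ to obtain the stated bound.

For the last assertion, keep the same covariance and signal, but take $a=0$ and $\sigma^2=\tau$. By (10) and (23), $\tau^{-1}R(0,r)\to\mathbb E\operatorname{tr}S^{-1}$. Ranks above $r$ have at least the variance of rank $r$, and ranks below $r$ have nonvanishing bias. Fatou's lemma gives $\mathcal G(n,p,r)\ge1$. ∎

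### A.5 Proof of Corollary 5.2

The numerator in Definition 3.2 is at most $R(0,r)$. Under the conditions of Theorem 4.1, that theorem and Theorem 5.1 therefore give
$$
\max\big\{1,(\sqrt{m/k}-C)_+^2\big\}\le\mathcal G(n,p,r)\le\frac{(1+\epsilon)p+C_\epsilon n}{k}.
$$
In case (i), $m/p\to1$ and $m/k\to\infty$. Take the limit with $\epsilon$ fixed, and then let $\epsilon\to0$. In case (ii), fix $\epsilon$ and use $m\ge\delta p/(1+\delta)$. ∎
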